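# Many-Armed Multi-Fidelity Best-Arm Identification: The Worst-Case Competitive Ratio in the Linear-Cost Regime Is 2.044… + O(δ)

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner screening many candidates can often evaluate them on several simulators, the cheaper ones being more biased. For this multi-fidelity best-arm identification problem, known guarantees either lose unbounded factors or are tight only as the error probability $\delta$ vanishes. We fix $\delta\le0.1$, the costs and the bias bounds, and let the number of arms $K$ grow. We consider Gaussian instances whose gaps are bounded and have a bounded inverse moment of some order $p>2$, so that the optimal cost is linear in $K$. We give one algorithm whose expected cost on every such instance is at most $\rho_*+12\delta+o(1)$ times that of the best $\delta$-correct algorithm designed for that instance up to relabeling. Here $\rho_*=\frac12+\min_{s>0}(e^s-1)/s^2=2.044\ldots$. No relation between costs and biases is needed. We also prove that no constant below $\rho_*$ is attainable for all costs and bias bounds. The results concern sampling cost, not running time.

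## 1 Introduction

In planning, engineering design and model selection, a candidate can usually be evaluated at several levels of accuracy. Coarse evaluations are cheap but biased, and exact ones are expensive. With many candidates, most of the budget goes into ruling out poor ones, and the choice of evaluations for this task determines the total cost.

Poiani, Metelli and Restelli [1] formalized the problem as multi-fidelity best-arm identification (MF-BAI). A pull at fidelity $m$ costs $\lambda_m$ and has bias at most $\xi_m$. Their main result [1, Theorem 3] concerns $\sigma^2$-sub-Gaussian rewards and gaps $\Delta_i$. It states that, with probability at least $1-\delta$, their algorithm IISE returns the best arm at cost

$$
\widetilde O\Big(\sum_{i=2}^K\ \min_{m:\Delta_i>4\xi_m}\frac{\lambda_m\sigma^2}{(\Delta_i-4\xi_m)^2}\Big), \tag{1}
$$

provided that, for every $\bar m<M$,

$$
\sum_{m<\bar m}\chi_m\le \chi_{\bar m},\qquad \chi_m:=\min_{k>m}\frac{(\sqrt{\lambda_k}-\sqrt{\lambda_m})^2}{(\xi_m-\xi_k)^2}. \tag{2}
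$$

Later work [3] removed (2) and found the optimal cost $C^*(\mu)\log(1/\delta)$ as $\delta\to0$ on a fixed instance $\mu$.

Neither result determines the cost of many arms at a fixed confidence. Bound (1) hides a factor $\log K$ and ignores the actual biases. The constant $C^*(\mu)$ does not charge for discovering which fidelity is useful for which arm.

We therefore compare with the optimum itself. Let $\mathrm{OPT}(\mu)$ be the least expected cost of a $\delta$-correct algorithm that may be tailored to all the means of $\mu$, at all fidelities, up to the labels of the arms.

**Contributions.** Our bounds hold for fixed $\delta\le0.1$, fixed costs and bias bounds, and $K\to\infty$, on Gaussian instances in the linear-cost regime (Assumption L in Section 2).

- We prove $\mathrm{OPT}\ge(1-o(1))V$, where $V$ is the value of a one-arm testing problem. Both $C^*$ and every bound based on the gaps alone can be off by factors that grow with the number of fidelities (Section 3).
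- We propose Bid-and-Sweep, whose expected cost is at most $(\rho_*+12\delta+o(1))\,\mathrm{OPT}$, without condition (2). For large $K$, it returns the best arm at cost at most $3.1\,\mathrm{OPT}$ with probability at least $1-\delta$. A variant also retains (1) wherever [1] proves it (Section 4).
- We show that no algorithm has a ratio below $\rho_*$ for all costs and bias bounds, even among those satisfying (2) (Section 5).

## 2 Problem Formulation

A *ladder* consists of known costs $0<\lambda_1<\dots<\lambda_M$ and bias bounds $\xi_1>\dots>\xi_M=0$. An arm has a mean vector $x\in\mathbb R^M$ with $|x_m-x_M|\le\xi_m$. Pulling it at fidelity $m$ costs $\lambda_m$ and returns $x_m$ plus independent noise. We rescale so that $\sigma=1$.

A model has $K\ge2$ arms with mean vectors $\mu_1,\dots,\mu_K$ and a unique best arm at fidelity $M$. In the analysis this arm is called arm 1. We write $\mu^*=\mu_{1,M}$ and $\Delta_i=\mu^*-\mu_{i,M}$.

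An algorithm makes $\tau$ pulls, of which $T_i$ go to arm $i$, pays $c(\tau)$, and recommends an arm $\hat I$. It is *$\delta$-correct* if, on every model, it stops almost surely and errs with probability at most $\delta$. The admissible noise may be taken to be either $\mathcal N(0,1)$ or any centered 1-sub-Gaussian law; our proofs hold under both conventions. Unless stated otherwise, costs are evaluated on Gaussian models.

Following [5], the benchmark is

$$
\mathrm{OPT}(\mu):=\inf_{\delta\text{-correct algorithms}}\ \frac1{K!}\sum_{\pi}\mathbb E_{\pi\mu}[c(\tau)],
$$

where $\pi$ ranges over the relabelings of the arms.

**Assumption L (Linear-cost regime).** For constants $A\ge1$ and $p>2$,

$$
\max_i\Delta_i\le A\qquad\text{and}\qquad\sum_{i=2}^K\Delta_i^{-p}\le AK .
$$

The assumption covers gaps bounded away from zero and infinity, as well as the profiles $\Delta_i=(i/K)^\alpha$ with $\alpha<1/2$ of [8]. It allows ties among suboptimal arms and any admissible biases. The learner does not know $A$ or $p$, and must also be correct on models that violate the assumption.

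Throughout, $\delta\in(0,0.1]$. Constants $C,c>0$ and $o(\cdot)$ terms, taken as $K\to\infty$, depend only on the ladder, $\delta$, $A$ and $p$. We set

$$
\beta:=\min_{x>0}\frac{e^x-1}{x^2}=1.5441\ldots,\qquad \rho_*:=\beta+\tfrac12 ,
$$

denote the minimizer by $s=1.5936\ldots$, and write $r:=e^s=4.9215\ldots$.

## 3 Cost Complexity Lower Bound

A *$(\theta,\delta)$-test* $\psi$ is a randomized sequential rule applied to one arm. It pulls at fidelities of its choice until it *discards* the arm, which may never happen. Every arm with $x_M>\theta$ must be discarded with probability at most $\delta$. Let $c_\psi(x)$ be the expected cost of the test on Gaussian rewards with mean vector $x$, and define

$$
V(\mu):=\inf_{(\mu^*,\delta)\text{-tests }\psi}\ \sum_{i=2}^K c_\psi(\mu_i).
$$

One test is used for all arms, so it has to find a suitable fidelity from its own observations.

**Theorem 1.** *Under Assumption L, $\mathrm{OPT}(\mu)\ge(1-o(1))\,V(\mu)$.*

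Corollary 1 below shows that this is tight up to a factor $1+\delta$. The next example separates $V$ from the earlier complexity measures.

**Proposition 1.** *For all $K\ge M\ge2$, there are a ladder and a Gaussian model $\mu$ with all gaps equal to 1 such that*

$$
C^*(\mu)\le16K+8M^2,\qquad \frac{(K-1)(M-1)}{24}\le V(\mu)\le C_0KM\log\frac M\delta ,
$$

*where $C_0$ is an absolute constant. On another model with the same ladder and gaps, every $\delta$-correct algorithm has expected cost at least $2(K-1)M^2\log\frac1{2.4\delta}$.*

At fixed $\delta$ and large $K$, the optimal cost per arm on $\mu$ is thus of order $M$, up to a logarithm. The lower bound of [3] gives order 1 at most, and any upper bound depending only on the gaps and the ladder gives order $M^2$ at least.

## 4 Bid-and-Sweep

To run the best test, the learner needs the distribution of the mean vectors and the threshold $\mu^*$. The distribution can be learned from a small sample of arms. The threshold may be revealed only by the best arm, and only at an expensive fidelity.

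Our algorithm sweeps cyclically through the arms while raising a *bid*, the average amount it will spend per arm. It always tests at the lowest threshold that the bid can afford. Once a good arm is found, its mean becomes a floor for the threshold, and spending stops growing.

### 4.1 The algorithm

Let $B(t,\gamma):=\sqrt{2\log(4t^2/\gamma)/t}$, let $\Theta:=K^{-1}\mathbb Z$, and set

$$
J=\lceil\log K\rceil+6,\quad w=e^{\sqrt{\log K}},\quad N=\lceil w^2\rceil,\quad n=\lceil K^{1/3}\rceil,\quad \delta'=\Big(1-\frac3J\Big)\delta,\quad \gamma=\frac{\delta}{KJ^4}.
$$

The quantity $w$ grows faster than any power of $\log K$ and more slowly than any power of $K$. The bids are $b_t:=\min\{e^{st/J}/J,\ J\}$.

We use three standard routines, all at fidelity $M$.

- $\mathrm{SE}(\gamma)$ is Successive Elimination [10]. In round $t$ it pulls each remaining arm and removes those whose empirical mean trails the largest by more than $2B(t,\gamma/K)$. It answers when exactly one arm remains.
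- $\mathrm{RSE}(\gamma)$ runs $\mathrm{SE}(\gamma4^{-j})$ on all arms for at most $2^j$ pulls, for $j=1,2,\dots$, and returns the first answer.
- $\mathrm{Lower}(a)$ pulls arm $a$ exactly $n$ times, subtracts $B(n,\gamma)$ from the empirical mean, and rounds down to $\Theta$.

A *truncated* test makes at most $N$ pulls and then either discards or *keeps* the arm. Its penalized cost is

$$
F_\psi(x):=c_\psi(x)+w\,\mathbb P_x(\psi\text{ keeps the arm}),\qquad x\in\mathbb R^M.
$$

Given pilot vectors $y_1,\dots,y_n\in\Theta^M$ and $\theta\in\Theta$, define

$$
\hat v(\theta):=\inf_{\text{truncated }(\theta,\delta')\text{-tests }\psi}\ \frac1n\sum_{k=1}^nF_\psi(y_k),
$$

and fix a test $\psi_\theta$ that attains the infimum within $1/K$. There are countably many inputs, so this choice is measurable. The function $\hat v$ is nonincreasing.

---

**Algorithm 1** Bid-and-Sweep. Every call uses fresh samples.

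1. Draw $n$ arms uniformly with replacement and pull each $n$ times at every fidelity. Round their empirical mean vectors to $y_1,\dots,y_n\in\Theta^M$.
2. Assign each arm independently and uniformly to one of the groups $G_0,\dots,G_{J-1}$. Set $S\leftarrow\emptyset$, and $\ell\leftarrow\mathrm{Lower}(a)$ for a random arm $a$.
3. For $t=0,\dots,J^2-1$:
   - (a) Set $\theta_t\leftarrow\min\{\theta\in\Theta:\theta\ge\ell,\ \hat v(\theta)\le b_t\}$, with $\min\emptyset=+\infty$.
   - (b) If $\theta_t<\infty$, run $\psi_{\theta_t}$ on every arm of $G_{t\bmod J}$ and add the kept arms to $S$.
   - (c) Run $\mathrm{SE}(\gamma)$ on $S$ for at most $K/J^3$ pulls. If it gives no answer, go to the next $t$.
   - (d) Let $a$ be its answer and set $\ell\leftarrow\max\{\ell,\mathrm{Lower}(a)\}$. If $t\ge J-1$ and $\ell\ge\max\{\theta_{t-J+1},\dots,\theta_t\}$, **return** $a$.
4. **Return** the answer of $\mathrm{RSE}(\gamma)$.

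---

### 4.2 Theoretical guarantees

**Theorem 2.** *For every ladder and every $K$, Bid-and-Sweep is $\delta$-correct. On Gaussian models satisfying Assumption L,*

$$
\mathbb E_\mu[c(\tau)]\le\Big[(1-\delta)\Big(\frac12+\frac{\beta}{1-r\delta}\Big)+o(1)\Big]V(\mu)\le(\rho_*+12\delta+o(1))\,\mathrm{OPT}(\mu).
$$

*On these models, for all large $K$, it also returns the best arm with $c(\tau)\le3.1\,\mathrm{OPT}(\mu)$ with probability at least $1-\delta$.*

Informally, for small $\delta$, the search for the best arm costs $\beta V$. When the search ends, half of the arms, on average, have already been tested at a low enough threshold. Testing the others costs $V/2$. Under Assumption L we have $V=\Theta(K)$, whereas (1), with its logarithms restored, is of order at least $K\log K$.

**Corollary 1.** *Under Assumption L, $(1-o(1))V(\mu)\le\mathrm{OPT}(\mu)\le(1+\delta+o(1))V(\mu)$.*

**Corollary 2.** *One $\delta$-correct algorithm satisfies all the bounds of Theorem 2 and, whenever (2) holds, also satisfies guarantee (1) on every model.*

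## 5 The Price of Not Knowing the Instance

The constant $\rho_*$ cannot be lowered.

**Theorem 3.** *For every $\delta\in(0,0.1]$ and $\rho<\rho_*$, there are a ladder satisfying (2) and a constant $A$ with the following property. For all large $K$, every $\delta$-correct algorithm has*

$$
\mathbb E_\mu[c(\tau)]\ge\rho\,\mathrm{OPT}(\mu)
$$

*on some Gaussian model whose gaps all lie in $[1,A]$.*

These models satisfy Assumption L for every $p$. Define the worst-case competitive ratio

$$
\rho(\delta):=\sup_{\text{ladder},\,A,\,p>2}\ \limsup_{K\to\infty}\ \inf_{\delta\text{-correct algorithms}}\ \sup_{\mu\text{ satisfying L}}\frac{\mathbb E_\mu[c(\tau)]}{\mathrm{OPT}(\mu)}.
$$

Theorems 2 and 3 give

$$
\rho_*\le\rho(\delta)\le\rho_*+12\delta .
$$

For example, $2.044\le\rho(0.001)\le2.057$. This is compatible with the asymptotic optimality proved in [3], where the ladder and the model are fixed before $\delta\to0$.

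Finally, the exponent in Assumption L cannot be taken below 2.

**Proposition 2.** *Let $M=1$, $A=2$ and $0<p<2$. Over the Gaussian models satisfying the two inequalities of Assumption L, the best attainable worst-case ratio to $\mathrm{OPT}$ tends to infinity with $K$.*

## 6 Related Works

**Multi-fidelity bandits.** The model was introduced for regret minimization in [4]. Wang et al. [2] give identification bounds that use prior bounds on the two largest means. The closest results are [1] and [3]. The algorithm of [3] is optimal as $\delta\to0$ at fixed $K$, a limit complementary to ours.

**Instance-wise optimality.** For one fidelity, Chen and Li [5] conjectured a formula for $\mathrm{OPT}$ up to absolute constants. It was recently proved in [6]; see also [7]. Many-armed problems with one fidelity are studied in [8], and [9] obtains sharp worst-case constants for elimination algorithms in the PAC setting.

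**Sources of our techniques.** Our tests are tests of power one [11] with a sequential choice of experiments [12]. Theorem 1 is a sequential counterpart of the comparison between separable and permutation-invariant rules in compound decision theory [13, 14]. Its proof uses the classical second-moment method. Overwriting one arm by a copy of another also appears in [6], as does a screen-and-confirm procedure like that of Lemma 8.

Geometric bids are standard in online bidding [17]. The cyclic geometric schedule and the constant $\beta$ come from randomized search on many rays [15, 16]. What we add is the reduction of noisy MF-BAI to such a search, the reuse of search samples for certification, and the matching lower bound for $\delta$-correct algorithms. Proposition 2 adapts the iterated-logarithm argument of [18, 19].

## 7 Conclusions

For Gaussian models with many arms in the linear-cost regime, one algorithm comes within a factor $\rho_*+12\delta+o(1)$ of the instance-wise optimal cost, and $\rho_*$ is unavoidable in the worst case over ladders. Our $o(1)$ terms decay slowly and depend on the ladder, and we give no running-time bound for computing the tests $\psi_\theta$. The exact dependence of $\rho(\delta)$ on $\delta$ and the optimal ratio for an individual ladder remain open.

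## A Notation

| Symbol | Meaning |
|---|---|
| $\mu_i,\ \mu^*,\ \Delta_i$ | Mean vector of arm $i$, best mean at fidelity $M$, gap |
| $\tau,\ T_i,\ c(\tau),\ \hat I$ | Total pulls, pulls of arm $i$, total cost, recommendation |
| $c_\psi,\ F_\psi$ | Expected cost and penalized cost of a test |
| $\mathrm{OPT},\ V$ | Instance-wise optimal cost, value of the one-arm problem |
| $J,\ w,\ N,\ n$ | Number of groups, penalty, truncation length, pilot size |
| $b_t,\ \theta_t$ | Bid and threshold at step $t$ |
| $S,\ \ell$ | Kept arms, lower confidence bound on $\mu^*$ |
| $\varphi(d)$ | $(1+d^{-2})\log(e+1/d)$ |

## B Lower Bound

### B.1 Auxiliary results

We start with two lemmas that are also used for the upper bound.

**Lemma 1 (Small sets are cheap).** *Under Assumption L there is $\kappa>0$, depending only on $p$, such that any $f_2,\dots,f_K\in[0,1]$ with $\sum_if_i\le uK$ satisfy $\sum_if_i\varphi(\Delta_i)\le CKu^\kappa$.*

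*Proof.* Fix $p'\in(2,p)$. On $(0,A]$ we have $\varphi(d)\le Cd^{-p'}$. Hölder's inequality gives $\sum_if_i\Delta_i^{-p'}\le(uK)^{1-p'/p}(AK)^{p'/p}$. □

Let $\psi^0(\theta,\gamma)$ be the test that pulls at fidelity $M$ and discards at the first $t$ with $\hat\mu_t+B(t,\gamma)\le\theta$, where $\hat\mu_t$ is the empirical mean.

**Lemma 2 (Standard routines).** *The following hold for any $\gamma\in(0,1/2]$, with absolute constants $C$.*

1. *$\psi^0(\theta,\gamma)$ is a $(\theta,\gamma)$-test. If $d=\theta-x_M>0$, it makes at most $C\varphi(d)\log(1/\gamma)$ pulls in expectation.*
2. *With probability at least $1-\gamma$, all confidence intervals of $\mathrm{SE}(\gamma)$ hold. In that case, on a set $S\ni1$, it returns arm 1 within $C\log(K/\gamma)\sum_{i\in S\setminus\{1\}}\varphi(\Delta_i)$ pulls.*
3. *$\mathrm{RSE}(\gamma)$ is $\gamma$-correct and makes at most $CH\log(KH/\gamma)$ pulls in expectation, where $H=\sum_{i\ge2}\varphi(\Delta_i)$.*

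*Proof.* Hoeffding's inequality and a union bound give $\mathbb P(\exists t:|\hat\mu_t-x_M|\ge B(t,\gamma))\le\gamma$. Moreover, $B(t,\gamma)<d/4$ for all $t\ge C\varphi(d)\log(1/\gamma)$.

For item 1, the first fact gives validity. For $t$ as in the second fact, the test is still running after $t$ pulls with probability at most $e^{-td^2/8}$. Summing over $t$ gives the bound.

For item 2, if the intervals hold, arm 1 is never removed and arm $i$ is removed once $4B(t,\gamma/K)<\Delta_i$. Arm 1 is pulled no more often than the last arm removed.

For item 3, the error probabilities sum to at most $\gamma$. The cap $2^j$ exceeds the bound of item 2 for all $j\ge j_0$, where $2^{j_0}\le CH\log(KH/\gamma)$. The expected number of pulls is therefore at most $2^{j_0+1}+\sum_{j\ge j_0}4^{-j}2^{j+1}$. □

A test discards without pulling with probability at most $\delta$. Together with Lemmas 1 and 2, this gives, under Assumption L,

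$$
(1-\delta)\lambda_1(K-1)\le V(\mu)\le CK. \tag{3}
$$

### B.2 Proof of Theorem 1

Take a $\delta$-correct algorithm and let it first relabel the arms uniformly at random. It is now symmetric in the labels, and its expected cost on $\mu$ is the average appearing in $\mathrm{OPT}$. We may assume that this cost is at most $V$. Then $\mathbb E_\mu\tau\le CK$ by (3).

We will turn the algorithm into a test by planting the tested arm among simulated ones. If the tested arm has mean $\mu_i$, the resulting model usually contains two copies of arm $i$. We first show that this barely affects the run.

Cut every run after $K^2$ pulls, and let $P$ be the law of the run on $\mu$. For $i,j\ge2$, let $P_{j\leftarrow i}$ be its law when $\mu_j$ is replaced by $\mu_i$. Define

$$
Q_i:=\frac1{K-1}\sum_{j=2}^KP_{j\leftarrow i},\qquad R:=A+2\xi_1,\qquad N_1:=\Big\lfloor\frac{\log K}{2R^2}\Big\rfloor .
$$

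Note that $\|\mu_i-\mu_j\|_\infty\le R$.

**Lemma 3 (Hidden duplicate).** *For every $i\ge2$,*

$$
\mathrm{TV}(Q_i,P)\le\epsilon_i:=2P(T_i>N_1)+3K^{-1/4}.
$$

*Proof.* Let $\tilde P_j$ be the law under which the first $N_1$ pulls of arm $j$ use $\mu_i$ and its later pulls use $\mu_j$. Let $\tilde Q$ be the average of $\tilde P_2,\dots,\tilde P_K$.

Let $Z_j(t)$ be the likelihood ratio of $\tilde P_j$ to $P$ after $t$ pulls. It is a $P$-martingale that changes only when arm $j$ is pulled. The arm is chosen before its reward is seen, so $Z_jZ_k$ is a martingale for $j\ne k$. Hence the final values are uncorrelated and have mean 1.

Each of the at most $N_1$ updates of $Z_j$ multiplies its conditional second moment by at most $e^{R^2}$. Thus $\mathbb E_PZ_j^2\le e^{N_1R^2}\le\sqrt K$, and Cauchy–Schwarz gives

$$
\mathrm{TV}(\tilde Q,P)\le\tfrac12\sqrt{\sqrt K/(K-1)}\le K^{-1/4}.
$$

Next, let $\tau_k$ be the time at which pull number $N_1+1$ of arm $k$ is requested, with $\tau_k=\infty$ if there is no such time. The laws $P_{j\leftarrow i}$ and $\tilde P_j$ can be coupled to agree up to $\tau_j$. For $j\ne i$, arms $i$ and $j$ are exchangeable under $P_{j\leftarrow i}$. Therefore

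$$
\mathrm{TV}(P_{j\leftarrow i},\tilde P_j)\le P_{j\leftarrow i}(\tau_i\wedge\tau_j<\infty)=2P_{j\leftarrow i}(\tau_i<\tau_j)=2\tilde P_j(\tau_i<\tau_j)\le2\tilde P_j(T_i>N_1).
$$

For $j=i$ the two laws coincide. Averaging over $j$ gives

$$
\mathrm{TV}(Q_i,\tilde Q)\le2\tilde Q(T_i>N_1)\le2P(T_i>N_1)+2K^{-1/4}.
$$

The triangle inequality completes the proof. □

*Proof of Theorem 1.* Let $N_2:=\lfloor\sqrt{\log K}\rfloor$ and $u:=1/N_2$. Define a test $\psi$ with two stages, the first of which is skipped with probability $u$.

- *Simulation.* Draw $j$ uniformly from $\{2,\dots,K\}$. Run the algorithm with the tested arm in position $j$, simulating the other arms from $\mu$. Abort if it requests pull number $N_2+1$ of arm $j$, or pull number $K^2+1$ overall. If it stops first and recommends an arm other than $j$, discard.
- *Completion.* If the arm has not been discarded, run $\psi^0(\mu^*,u\delta)$ on fresh samples.

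If the tested arm has $x_M>\mu^*$, it is the unique best arm of the simulated model. It is then discarded with probability at most $(1-u)\delta+u\delta=\delta$. So $\psi$ is a $(\mu^*,\delta)$-test.

Now let the tested arm have mean $\mu_i$, with $i\ge2$. By exchangeability of $i$ and $j$ under $P_{j\leftarrow i}$, the simulation treats it as arm $i$ is treated under $Q_i$. By Lemma 3, the first stage costs in expectation at most $\lambda_MN_2\epsilon_i$ more than the algorithm spends on arm $i$ under $\mu$. The second stage is reached with probability

$$
f_i\le u+\mathbb P_\mu(T_i>N_2)+\mathbb P_\mu(\tau>K^2)+\mathbb P_\mu(\hat I=i)+\epsilon_i .
$$

Markov's inequality and $\mathbb E_\mu\tau\le CK$ give $\sum_i\epsilon_i\le CK/\log K$ and $\sum_if_i\le CuK$. By Lemmas 1 and 2,

$$
V\le\sum_{i\ge2}c_\psi(\mu_i)\le\mathbb E_\mu[c(\tau)]+\frac{CK}{\sqrt{\log K}}+CKu^\kappa\log\frac1{u\delta}=\mathbb E_\mu[c(\tau)]+o(K).
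$$

The theorem follows from (3). □

### B.3 Proof of Proposition 1

Choose $\lambda_m\in[1,2]$ and $\xi_m\ge1$ for $m<M$, and $\lambda_M=M^2$. Let $\mu_1=0$, and let $m(i)$ cycle through $[M-1]$. For $i\ge2$, set $\mu_{i,m}=-\xi_m-1$ if $m\in\{m(i),M\}$, and $\mu_{i,m}=-\xi_m$ otherwise.

*Bound on $C^*$.* By its definition in [3], $C^*$ is the least cost of a fractional allocation of pulls that gives KL divergence at least 1 to every model with a different best arm. Such a model either lowers $\mu_{1,M}$ by at least $1/2$ or raises some $\mu_{i,M}$ by at least $1/2$. In the second case, the bias constraint raises $\mu_{i,m(i)}$ by at least $1/2$. So eight pulls of $(1,M)$ and of each $(i,m(i))$ suffice.

*Upper bound on $V$.* Pull the fidelities $m<M$ in turn, and discard once $\hat\mu_{m,t}+B(t,\delta/M)+\xi_m\le0$ for one of them. Each round costs at most $2M$. Lemma 2 and a union bound give validity and the stated cost.

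*Lower bound on $V$.* Stop a $(0,\delta)$-test just before its cost would exceed $b:=(M-1)/12$. Let $z=(-\xi_m)_{m\le M}$. Applying validity to $z+\epsilon\mathbf 1$ and letting $\epsilon\downarrow0$, the stopped test discards $z$ with probability at most $\delta$.

The KL divergence from its law under $z$ to its law under $\mu_i$ is half the expected number of pulls, under $z$, at fidelities $m(i)$ and $M$. Each $m<M$ equals $m(i)$ for at most a fraction $2/(M-1)$ of the suboptimal arms. So the average divergence is at most

$$
\frac12\Big(\frac{2b}{M-1}+\frac b{M^2}\Big)\le\frac18 .
$$

By Pinsker's and Jensen's inequalities, the average probability of discarding within cost $b$ is at most $\delta+1/4\le1/2$. Hence $V\ge(K-1)b/2$.

*The second model.* Set $\mu_{i,m}=-\xi_m$ for all $i\ge2$ and $m<M$. In the lower bound of [1, Theorem 1], only fidelity $M$ is then eligible for the suboptimal arms, and each contributes $2\lambda_M\log\frac1{2.4\delta}$. □

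## C Upper Bound

### C.1 Proof of Theorem 2

We begin with correctness, which needs no union bound over the tests.

**Lemma 4 (Correctness).** *For any sequence of bids, Algorithm 1 stops almost surely and errs with probability at most $\delta'+\delta/(KJ)$.*

*Proof.* Termination follows from Lemma 2. There are at most $2J^2+2\le J^3$ calls to SE, RSE and Lower. The probability that a confidence interval fails in one of them is thus at most $\delta/(KJ)$. If none fails, then $\ell<\mu^*$ throughout.

Consider the first test applied to arm 1 with a threshold below $\mu^*$. It is chosen before its samples are drawn. So the probability that it exists and discards arm 1 is at most $\delta'$.

Exclude both events. If the algorithm returns in step 3(d), each group has been tested at a threshold at most $\ell<\mu^*$. Hence $1\in S$, and SE has returned arm 1. If it returns in step 4, RSE is correct. □

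From now on, the model is Gaussian and satisfies Assumption L, and $K$ is large. Write $\bar F_\psi:=\frac1K\sum_{i=1}^KF_\psi(\mu_i)$.

**Lemma 5 (Uniform estimation).** *There is an event $\mathcal E$, determined by the pilot and the groups, with $\mathbb P(\mathcal E^c)\le K^{-c}$, on which every truncated test $\psi$ and every $j$ satisfy*

$$
\Big|\frac1n\sum_kF_\psi(y_k)-\bar F_\psi\Big|\le\frac1w,\qquad\Big|\frac JK\sum_{i\in G_j}F_\psi(\mu_i)-\bar F_\psi\Big|\le\frac1w .
$$

*Proof.* The value $F_\psi(x)$ is the expectation of a variable in $[0,Cw^2]$. By Pinsker's inequality, the laws of the test under $x$ and $y$ are within total variation $\frac12\sqrt N\|x-y\|_\infty$. Hence

$$
|F_\psi(x)-F_\psi(y)|\le Cw^3\|x-y\|_\infty. \tag{4}
$$

The vectors $\mu_i$ lie in a cube of side $R=A+2\xi_1$. Cover it by $n_0\le C\sqrt n$ disjoint cells of side $n^{-1/(2M)}$. Replace each $y_k$ by the true mean of its arm, and then each true mean by the center of its cell. By (4), all the differences in the statement are bounded, simultaneously for all $\psi$, by $Cw^3$ times the sum of four quantities:

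- the average pilot estimation error, whose expectation is at most $Cn^{-1/2}$;
- the cell side $n^{-1/(2M)}$;
- the $\ell_1$ distance between pilot and population cell frequencies, whose expectation is at most $\sqrt{n_0/n}$;
- the sum over groups of the corresponding distances, with counts scaled by $J/K$, whose expectation is at most $J\sqrt{n_0J/K}$.

The last two estimates follow from binomial variances and Cauchy–Schwarz. All four expectations are polynomially small in $K$, while $w=K^{o(1)}$. Markov's inequality gives the claim. □

Let $\theta^\circ$ be the largest point of $\Theta$ not exceeding $\mu^*-K^{-1/7}$, and set $v:=V/K+J^{-1/2}$. By (3), $c\le v\le C$.

**Lemma 6 (A sufficient bid).** *On $\mathcal E$, $\hat v(\theta^\circ)\le v$.*

*Proof.* Take a $(\mu^*,\delta)$-test whose total cost on arms $2,\dots,K$ is at most $V+1$. We modify it three times.

First, with probability $6/J$, replace it by $\psi^0(\mu^*,\delta/2)$. The level becomes $\delta'$, and the total cost grows by at most $CK/J$.

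Second, keep the arm if more than $N$ pulls are requested. On an arm with mean $x$ this has probability at most $c_\psi(x)/(\lambda_1N)$. The penalized cost is therefore at most $(1+C/w)c_\psi(x)$. On arm 1 it is at most $Cw^2$.

Third, add $\mu^*-\theta^\circ$ to every reward before passing it to the test. This gives a truncated $(\theta^\circ,\delta')$-test. By (4), each penalized cost changes by at most $Cw^3K^{-1/7}$.

The resulting test has $\bar F_\psi\le V/K+C/J$, and Lemma 5 finishes the proof. □

Put $\hat v(+\infty):=0$. On $\mathcal E$, Lemma 5 gives, for each executed step $t$,

$$
\mathbb E\big[\text{cost of 3(b)}+w\cdot\#\{\text{arms kept in 3(b)}\}\,\big|\,\text{past}\big]\le\frac KJ\Big(\hat v(\theta_t)+\frac3w\Big),\qquad \hat v(\theta_t)\le b_t\le J. \tag{5}
$$

Say that a *failure* occurs if a confidence interval of SE or Lower fails, or if $|S|>K/\sqrt w$. By (5), the expected final size of $S$ on $\mathcal E$ is at most $CKJ^2/w$. Thus

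$$
\mathbb P(\mathcal E\cap\{\text{failure}\})\le CJ^2/\sqrt w. \tag{6}
$$

Let $t_0$ be the first $t$ with $b_t\ge v$. It is deterministic and $O(J\log J)$. Let $t_1$ be the step at which arm 1 enters $S$, with $t_1=\infty$ if it never does.

**Lemma 7 (Progress).** *On $\mathcal E$, as long as no failure has occurred:*

1. *$\theta_t<\mu^*$ for all $t\ge t_0$;*
2. *$\hat v(\theta_t)\le v$ for all $t\ge t_0$ with $t>t_1$;*
3. *the algorithm returns by step $\max\{t_1,t_0+J-1\}$, provided that $t_1<\infty$.*

*Proof.* For $t\ge t_0$, Lemma 6 and the monotonicity of $\hat v$ give $\theta_t\le\max\{\ell,\theta^\circ\}<\mu^*$. This is item 1.

Suppose $1\in S$. By Lemmas 1 and 2, SE returns arm 1 within $CKw^{-\kappa/2}\log K\le K/J^3$ pulls. Since $2B(n,\gamma)+1/K\le K^{-1/7}$, step 3(d) then makes $\ell\ge\theta^\circ$. Later thresholds are at least $\ell$, which gives item 2.

At step $\max\{t_1,t_0+J-1\}$, SE answers and $\ell\ge\theta^\circ$. The last $J$ steps are all at least $t_0$, and $\ell$ never decreases. So their thresholds are at most $\max\{\ell,\theta^\circ\}=\ell$, which gives item 3. □

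*Proof of Theorem 2.* Correctness is Lemma 4. We first bound the lower-order contributions to the expected cost.

- The pilot and the calls to Lower cost $O(n^2+J^2n)$. Step 3(c) costs $O(K/J)$ in total.
- Tests run outside $\mathcal E$ contribute at most $K^{-c}\cdot KJ\lambda_MN$.
- By (5) and (6), tests run on $\mathcal E$ after a failure contribute $O(KJ^4/\sqrt w)$.
- By Lemma 7, step 4 is reached only outside $\mathcal E$, after a failure, or after arm 1 has been discarded by its first $\lceil J/2\rceil$ tests with thresholds below $\mu^*$. This has probability $o(1/\log K)$, and the expected cost of RSE is $O(K\log K)$.

Each contribution is $o(K)$.

Let $\mathcal A_t$ be the event that $\mathcal E$ holds, step $t$ is executed, and no failure precedes it. Write $t=t_0+kJ+j$ with $k\ge0$ and $0\le j<J$. The group of arm 1 is uniform. So it is visited $k+1$ times during $[t_0,t)$ with probability $j/J$, and $k$ times otherwise. On $\mathcal A_t\cap\{t_1\ge t\}$, every such visit had a threshold below $\mu^*$ and discarded arm 1. Therefore

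$$
\mathbb P(\mathcal A_t,\ t_1\ge t)\le q_t:=\delta^k\big(1-(1-\delta)j/J\big).
$$

By Lemma 7, $\mathbb E[\mathbf 1_{\mathcal A_t}\hat v(\theta_t)]$ is at most $b_t$ for $t<t_0$. It is at most $v+(b_t-v)q_t$ for $t_0\le t<t_0+J$, and at most $b_tq_t$ afterwards. With (5), this gives

$$
\mathbb E[c(\tau)]\le\frac KJ\Big[\sum_{t<t_0}b_t+\sum_{t\ge t_0}b_tq_t+v\sum_{t=t_0}^{t_0+J-1}(1-q_t)\Big]+o(K). \tag{7}
$$

We have $b_t\le ve^{s(t-t_0+1)/J}$, $Kv=(1+o(1))V$ and $r\delta<1/2$. Summing over $k$ and passing from Riemann sums to integrals yields

$$
\frac{\mathbb E[c(\tau)]}V\le\frac1s+\frac1{1-r\delta}\int_0^1e^{sx}\big(1-(1-\delta)x\big)\,dx+\frac{1-\delta}2+o(1).
$$

The integral equals $(1-\delta)\beta-(1-r\delta)/s$, which proves the first inequality. The second follows from Theorem 1 and

$$
\frac{(1-\delta)\beta}{1-r\delta}-\beta=\frac{\beta(r-1)\delta}{1-r\delta}\le12\delta\qquad(\delta\le0.1).
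$$

For the high-probability bound, suppose that $\mathcal E$ holds, no failure occurs, and arm 1 is not discarded by its first test with threshold below $\mu^*$. This has probability at least $1-\delta'-o(1/J)$. By Lemma 7 and the proof of Lemma 4, the algorithm then returns arm 1 by step $t_0+J-1$. By (5), the conditional expected costs of its tests sum to at most

$$
\frac KJ\sum_{t<t_0+J}\Big(b_t+\frac3w\Big)\le\Big(\frac rs+o(1)\Big)V .
$$

There are at most $KJ$ tests, each costing at most $\lambda_MN$. By Azuma's inequality, their total cost exceeds the sum of their conditional expectations by more than $K^{2/3}$ with probability $o(1/J)$. The remaining costs are $o(K)$. Since $r/s<3.09$ and $\delta'=\delta-3\delta/J$, Theorem 1 gives the claim. □

### C.2 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The lower bound is Theorem 1. An algorithm tailored to $\mu$ may use the constant bids $b_t=v$, and it remains $\delta$-correct by Lemma 4. The derivation of (7) applies with $t_0=0$. It bounds the expected cost, on every relabeling of $\mu$, by

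$$
\Big(1+\frac{\delta(1+\delta)}{2(1-\delta)}+o(1)\Big)V\le(1+\delta+o(1))V. \qquad\square
$$

*Proof of Corollary 2.* Run Bid-and-Sweep and IISE on separate samples, the latter with error probability $\delta/J$, and return the first answer. Give Bid-and-Sweep weight 1 and IISE weight $J$. Always execute the pending pull of the procedure whose weighted cumulative cost after that pull is smaller.

If the two procedures alone would cost $X$ and $Y$, the combination costs at most

$$
\min\{(1+1/J)X,\ (1+J)Y\}.
$$

The factor $1+1/J$ preserves the bounds of Theorem 2, and the factor $1+J$ is absorbed in (1). The additional failure probability $\delta/J$ fits within the slack $\delta-\delta'=3\delta/J$. □

## D The Price of Not Knowing the Instance

### D.1 Proof of Theorem 3

Fix a small $\eta>0$. In this subsection, $O(\eta)$ hides absolute constants, and $K$ is large in terms of $\eta$ and $\delta$. Let $M=\lceil\eta^{-4}\rceil$, and choose $D\ge1$ so that $q:=e^{-D^2/32}\le\eta\delta/5$. Set

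$$
\lambda_m=e^{\eta m},\qquad \xi_m=D\,4^{M-m}\ \ (m<M),\qquad \xi_M=0,\qquad h_k=2D\,4^{M-k}.
$$

To check (2), let $g_m=(\sqrt{\lambda_{m+1}}-\sqrt{\lambda_m})^2/\xi_m^2$. Then $g_m\le\chi_m\le\frac{16}9g_m$ and $g_{m+1}\ge16g_m$. Hence $\sum_{m<\bar m}\chi_m\le\frac{16}{135}g_{\bar m}\le\chi_{\bar m}$.

For $k\in[M]$, the model $\mu^k$ has $K-1$ arms with mean vector 0. Its best arm has mean 0 at fidelities below $k$, and mean $h_k$ at the others. This is admissible because $\xi_m\ge2h_k$ for $m<k$. All gaps lie in $[1,A]$, with $A=h_1$.

**Lemma 8 (Cost when $k$ is known).** *$\mathrm{OPT}(\mu^k)\le(1-\delta+O(\eta))K\lambda_k$.*

*Proof.* Write $h=h_k$, so that $\xi_k\le h/2$. In round $j=1,\dots,K$, let $n_j=\lceil j\log K\rceil$ and proceed as follows, with fresh samples.

- Pull each arm at fidelity $k$ at most $n_j$ times. Discard it for this round at the first $t\ge j$ at which its empirical mean is at most $h/8$.
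- If exactly one arm remains, pull it $n_j$ times at fidelity $M$. Return it if the mean of these pulls exceeds $7h/8$.

If no round returns an arm, run $\mathrm{RSE}(q)$.

A one-sided deviation of $h/8$ in the mean of $t$ pulls has probability at most $q^t$. Consider any model. If its best mean exceeds $3h/4$, the best arm has mean above $h/4$ at fidelity $k$. An error in round $j$ then requires discarding it, which has probability at most $2q^j$. Otherwise, round $j$ returns an arm with probability at most $q^j$. The total error probability is at most $5q\le\eta\delta$.

On $\mu^k$, a suboptimal arm receives at most $j+2q$ pulls in expectation in round $j$. The round gives no answer with probability at most $Kq^{\log K}+3q\le4q$. So the expected cost is at most

$$
K\lambda_k\sum_{j\ge1}(4q)^{j-1}(j+2q)+o(K)=(1+O(\eta))K\lambda_k .
$$

Finally, with probability $(1-\eta)\delta$, skip the procedure and return an arbitrary arm. The result is $\delta$-correct and has the stated cost. □

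The constant $\beta$ enters through the following deterministic inequality.

**Lemma 9 (Potential inequality).** *Consider any sequence of $T$ pulls, at fidelities $m_1,\dots,m_T$. Let $a_{i,t}$ be the highest fidelity at which arm $i$ has been pulled by time $t$, or 0 if it has not been pulled. Let $\Phi_t=\frac1K\sum_ie^{-\eta a_{i,t}}$. Then*

$$
\sum_{t=1}^T\lambda_{m_t}\Phi_{t-1}\ge\beta\eta\sum_{i=1}^Ka_{i,T}.
$$

*Proof.* Suppose that pull $t$ raises $\eta a_i$ from $y$ to $y+d$, with $d>0$. Its cost is $e^{y+d}$, and it lowers $\Phi$ by $e^{-y}(1-e^{-d})/K$. Thus

$$
(\lambda_{m_t}\Phi_{t-1})\cdot K\frac{\Phi_{t-1}-\Phi_t}{\Phi_{t-1}}=e^d-1\ge\beta d^2 .
$$

The AM–GM inequality and $1-x\le\log(1/x)$ give

$$
\lambda_{m_t}\Phi_{t-1}+\beta K\log\frac{\Phi_{t-1}}{\Phi_t}\ge2\beta d .
$$

This also holds, with $d=0$, for a pull that raises no level. Sum over $t$, and use $\Phi_0=1$ and Jensen's inequality $K\log(1/\Phi_T)\le\eta\sum_ia_{i,T}$. □

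*Proof of Theorem 3.* Fix a $\delta$-correct algorithm. Place the best arm at a uniformly random position $I$, and let $W_k$ be the expected cost on $\mu^k$ divided by $K\lambda_k$. If some $W_k>3$, Lemma 8 proves the theorem. So assume $W_k\le3$ for all $k$.

An arm is *$k$-opened* when it is first pulled at a fidelity at least $k$. The *null run* is the possibly infinite run in which all means are zero. Take it independent of $I$, and couple the run on $\mu^k$ to agree with it until $I$ is $k$-opened. Let $u_k$ be the fraction of arms that the null run ever $k$-opens, and put $\bar u=\frac1M\sum_k\mathbb Eu_k$.

We split $W_k=W_k'+W_k''$. The term $W_k'$ counts the pulls up to and including the $k$-opening of $I$, or all pulls if that opening never occurs.

*Step 1: most arms are opened.* If $I$ is never $k$-opened, the two runs coincide. The null run recommends $I$ with probability at most $1/K$. Correctness therefore gives

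$$
\mathbb Eu_k\ge1-\delta-1/K. \tag{8}
$$

*Step 2: $u_k$ is usually close to 0 or 1.* Let $Z_k$ be the total cost of the null run divided by $K\lambda_k$. Then $u_k\le Z_k$ and $\mathbb E[(1-u_k)Z_k]\le W_k\le3$, with the convention $0\cdot\infty=0$. Hence

$$
\mathbb E[u_k(1-u_k)]\le\eta+3\eta+\mathbb P(\eta<Z_k\le1/\eta).
$$

Since $Z_{k+1}=e^{-\eta}Z_k$, at most $1+2\eta^{-1}\log(1/\eta)$ indices satisfy $\eta<Z_k\le1/\eta$. It follows that

$$
\frac1M\sum_k\mathbb E[u_k(1-u_k)]=O(\eta). \tag{9}
$$

*Step 3: the cost after finding the best arm.* For $i\ne I$, raising the means of arm $i$ to $2h_k$ at all fidelities at least $k$ gives an admissible model in which $i$ is best. The run is unchanged unless $i$ is $k$-opened. So, on $\mu^k$, the probability that $i$ is neither $k$-opened nor recommended is at most $\delta$. The expected number of $k$-opened arms is therefore at least $(1-\delta)K-2$.

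Given the null run, the expected number of $k$-openings among the pulls counted in $W_k'$ is

$$
\sum_{j=1}^{Ku_k}\Big(1-\frac{j-1}K\Big)\le K\Big(u_k-\frac{u_k^2}2\Big)+1 .
$$

Each remaining opening costs at least $\lambda_k$. Using $u-u^2/2=u/2+u(1-u)/2$ and (9), we obtain

$$
\frac1M\sum_kW_k''\ge1-\delta-\frac{\bar u}2-O(\eta). \tag{10}
$$

*Step 4: the cost of finding the best arm.* Let $T$ be the length of the longest prefix of the null run that costs at most $K\lambda_M/\eta$. Let $u_k'$ be the fraction of arms $k$-opened in this prefix. If $I$ is $k$-opened only later, the run on $\mu^k$ costs more than $K\lambda_M/\eta$. So Markov's inequality gives $\mathbb E[u_k-u_k']\le3\eta$.

Pull $t$ of the null run is counted in $W_k'$ exactly when $a_{I,t-1}<k$. Moreover,

$$
\frac1K\sum_{i=1}^K\ \sum_{k=a_{i,t-1}+1}^{M}\frac1{\lambda_k}=\frac{\Phi_{t-1}-1/\lambda_M}{e^\eta-1},\qquad \frac1K\sum_{i=1}^Ka_{i,T}=\sum_{k=1}^Mu_k' .
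$$

Lemma 9 now yields

$$
\sum_kW_k'\ge\frac{\mathbb E\sum_{t\le T}\lambda_{m_t}(\Phi_{t-1}-1/\lambda_M)}{K(e^\eta-1)}\ge\frac{\beta\eta\sum_k\mathbb Eu_k'-1/\eta}{e^\eta-1}.
$$

Dividing by $M\ge\eta^{-4}$ gives

$$
\frac1M\sum_kW_k'\ge\beta\bar u-O(\eta). \tag{11}
$$

*Conclusion.* Adding (10) and (11), and then using (8) and $\beta>1/2$,

$$
\frac1M\sum_kW_k\ge1-\delta+\Big(\beta-\frac12\Big)\bar u-O(\eta)\ge(1-\delta)\rho_*-O(\eta).
$$

By Lemma 8, some $k$ and some position of the best arm give a ratio to $\mathrm{OPT}$ of at least $\rho_*-O(\eta)$. Taking $\eta$ small enough proves the theorem. □

### D.2 Proof of Proposition 2

Take $\lambda_1=1$ and fix $\alpha\in(1/2,1/p)$. For $d\in[K^{-1/p},K^{-\alpha}]$, consider the model with means $(0,-d,-1,\dots,-1)$, and write $\mathbb P_d$ for its law. It satisfies both inequalities with $A=2$.

We first show $\mathrm{OPT}\le Cd^{-2}$. In round $j\le K$, run $\mathrm{SE}(\delta4^{-j})$ until at most two arms remain, and abandon the round if this takes more than $jd^{-2}$ pulls. If one arm remains, return it. If two remain, pull each $\lceil Cjd^{-2}\rceil$ more times. Return the leader if their fixed-sample Hoeffding intervals, with joint error probability $\delta4^{-j}$, are disjoint. After $K$ rounds, run $\mathrm{RSE}(\delta/3)$.

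This algorithm is $\delta$-correct. Since $K\log K=o(d^{-2})$, each round answers on the target with probability at least $1/2$. Round $j$ costs $O(jd^{-2})$, which proves the bound.

Now suppose that, for arbitrarily large $K$, a $\delta$-correct algorithm has $\mathbb E_d\tau\le\Gamma d^{-2}$ throughout the range, with $\Gamma\ge1$ fixed. Let

$$
E_d=\{d^{-2}/100<\tau\le10\Gamma d^{-2}\}.
$$

Over the first $d^{-2}/100$ pulls, Pinsker's inequality bounds the total variation between $\mathbb P_d$ and $\mathbb P_{-d}$ by $0.1$. These models have different best arms, so $\mathbb P_d(\tau\le d^{-2}/100)\le2\delta+0.1$. With Markov's inequality, this gives $\mathbb P_d(E_d)\ge0.6$.

The KL divergence from $\mathbb P_d$ to $\mathbb P_0$, up to time $\tau\wedge\lfloor10\Gamma d^{-2}\rfloor$, is at most $\Gamma/2$. Data processing therefore gives

$$
\mathbb P_0(E_d)\ge\exp\big(-(\Gamma/2+\log2)/0.6\big).
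$$

Values of $d$ whose ratio exceeds $\sqrt{1000\Gamma}$ give disjoint events. The range contains arbitrarily many such values as $K\to\infty$, which is a contradiction. □
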